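\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wce}{\mathbf{wce}}
\newcommand{\wge}{\mathbf{wge}}
\newcommand{\erm}{\mathrm{erm}}
\newcommand{\sub}{\mathrm{ss}}

\title{\textbf{When Exactly Does Throwing Away Data\\ Improve Worst-Group Error?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discarding majority examples can make a maximum-margin classifier more accurate on its worst class or group. Chaudhuri, Ahuja, Arjovsky and Lopez-Paz proved this in fixed dimension, under sufficient conditions. For multivariate Gaussian classes with $m$ minority points, their conditions ask for $p\ge m^{16-o(1)}$ majority points. We give conditions that are necessary and sufficient. Our main result concerns separable samples from Gaussian classes at distance $2\mu$ in $\R^d$, with $p/m$ bounded away from one and no other relation among $d,m,p,\mu$. Subsampling lowers the worst-class error with probability tending to one if and only if $p/m+d\min\{1,\sqrt{\log 2m}/\mu\}\to\infty$. In fixed dimension we find the exact condition for all Gumbel and Fr\'echet tails when classes are imbalanced, and for all Gumbel tails when groups are imbalanced, assuming unbounded support. In high dimension, subsampling helps even uniform distributions, which have no tails.
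\end{abstract}

\section{Introduction}

Training sets rarely represent all classes or groups equally, and the rare ones tend to bear most of the test error. A common remedy is to subsample every large group down to the size of the smallest before running empirical risk minimization (ERM). The remedy has a cost, since a classifier fitted to fewer points is noisier. We ask when the benefit outweighs the cost.

\citet{CAAL} explained the benefit through extreme value theory. A larger sample reaches further into the tails, and so it pushes the maximum-margin hyperplane toward the smaller sample. With $p$ majority and $m$ minority points on the real line, they show that a large ratio $p/m$ is enough for subsampling to help Gaussian classes. Their multivariate results need much more. Their Theorem~5 requires the majority sample to reach four times as far as the minority sample, which for Gaussians means $p\ge m^{16-o(1)}$. Their Theorems~6 and~8, on groups, require the difference in reach to exceed the distance between two groups of the same class. These theorems treat the dimension as fixed and assume that sample maxima have vanishing fluctuations, which excludes exponential and heavier tails. Later analyses let the dimension grow, but only at prescribed rates (Section~\ref{sec:disc}).

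\paragraph{Contributions}
We work in the model of \citet{CAAL} (Sections~\ref{sec:setup} and~\ref{sec:evt}) and determine when subsampling beats ERM with probability tending to one, first for classes (Section~\ref{sec:classes}) and then for groups (Section~\ref{sec:groups}).
\begin{itemize}
\item In fixed dimension, for classes with unbounded Gumbel or Fr\'echet tails, the exact condition is $p/m\to\infty$ (Theorem~\ref{thm:fixed}). For Gaussians we also find the exact exponent of the gain (Corollary~\ref{cor:exp}).
\item Our main result is the exact condition for Gaussian classes when dimension, sample sizes and signal vary freely (Theorem~\ref{thm:main}). The imbalance ratio that suffices for a given confidence is an absolute constant (Corollary~\ref{cor:uniform}). In growing dimension even $p=1.01m$ can suffice, and tails are not needed (Theorem~\ref{thm:mild}).
\item For groups with unbounded Gumbel tails in fixed dimension, the exact condition also involves the strength of the spurious feature (Theorem~\ref{thm:groups}).
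\end{itemize}

\section{The learning setup}\label{sec:setup}

Let $D$ be a spherically symmetric distribution on $\R^d$. For $X\sim D$ and a unit vector $w$, the CDF $F$ of $w^\top X$ does not depend on $w$. We assume that $F$ is continuous and write $\bar F=1-F$. A point with label $y\in\{\pm1\}$ and center $c$ has the form $c-yX$, where the noise vectors $X\sim D$ are independent across points. The sign in front of $X$ is only a convenience. Let $\mu,\psi>0$ be scalars and let $p\ge m\ge1$.

With \emph{imbalanced classes}, there are $m$ points with label $+1$ and center $\mu e_1$, and $p$ points with label $-1$ and center $-\mu e_1$. With \emph{imbalanced groups}, $d\ge2$ and each point also carries an attribute $y'\in\{\pm1\}$. Group $(y,y')$ has center $y\mu e_1+y'\psi e_2$, and it has $p$ points if $y'=y$ and $m$ points otherwise.

The worst-class error $\wce(\theta)$ and worst-group error $\wge(\theta)$ of a classifier $\theta$ are its largest test errors over classes and groups. For $\theta(x)=\operatorname{sign}(w^\top x+b)$ with $\|w\|=1$, each equals
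\begin{equation}\label{eq:deficit}
\bar F\big(\mu-\ell(\theta)\big),\qquad
\ell(\theta)=\begin{cases}\mu(1-w_1)+|b|&\text{for classes,}\\ \mu(1-w_1)+\psi|w_2|+|b|&\text{for groups.}\end{cases}
\end{equation}
We call $\ell(\theta)\ge0$ the \emph{deficit} of $\theta$.

\paragraph{The two algorithms}
On separable data, the support vector machine (SVM) is the unique $(w,b)$ with $\|w\|=1$ that maximizes the margin $\gamma=\min_i y_i(w^\top x_i+b)$. As in \citet{CAAL}, $\theta_\erm$ is the SVM of the full training set, and $\theta_\sub$ is the SVM after each majority class or group is cut to $m$ points chosen uniformly at random. Their deficits are $\ell_\erm$ and $\ell_\sub$.

\paragraph{What does it mean for subsampling to help?}
Limits are taken along a sequence of problems, and every parameter may vary unless it is declared fixed. We keep the standing assumption of \citet{CAAL}.

\begin{assumption}[Separability]\label{ass:sep}
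The full training set is linearly separable with probability tending to one.
\end{assumption}

\begin{definition}
Subsampling \emph{wins} if, with probability tending to one, $\theta_\sub$ has strictly smaller worst-class (or worst-group) error than $\theta_\erm$.
\end{definition}

We write $A\gg B$ for $A/B\to\infty$. Statements with $O_P$ and $o_P$ about SVMs are understood on the event that the full training set is separable. The letters $c,C$ in estimates denote positive constants that may change from line to line.

\section{Facts from extreme value theory}\label{sec:evt}

The tail function of $F$ is $U(t)=\inf\{x:F(x)\ge1-1/t\}$ for $t>1$. The quantity
\[\Delta=U(p)-U(m)\]
measures how much further the majority reaches. We need the following classical description of two domains of attraction \citep[Sections 1.1--1.2]{dHF}.

\begin{theorem}[Gnedenko, de Haan]\label{thm:evt}
Let $F$ have unbounded support on the right.
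\begin{enumerate}
\item $F$ is of Gumbel type if and only if there are $a_t>0$ with $(U(tx)-U(t))/a_t\to\log x$ as $t\to\infty$, for all $x>0$. In that case $a_{tx}\sim a_t$ and $a_t=o(U(t))$, and if $M_n$ is the maximum of $n$ draws then $(M_n-U(n))/a_n$ converges to the Gumbel law.
\item $F$ is of Fr\'echet type if and only if there is $\kappa>0$ with $U(tx)/U(t)\to x^\kappa$ for all $x>0$.
\end{enumerate}
\end{theorem}

For the Gaussian, $U(n)\sim\sqrt{2\log n}$ and $a_n\sim1/\sqrt{2\log n}$. Suppose that $F$ is of Gumbel type, $m\to\infty$ and $p/m\to\infty$. For every $K$, eventually $\Delta$ exceeds both $U(Km)-U(m)$ and $U(p)-U(p/K)$. Hence
\begin{equation}\label{eq:gap}
\Delta\gg a_m+a_p .
\end{equation}

\section{Exact conditions for imbalanced classes}\label{sec:classes}

Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_p$ be the minority and majority noise vectors, numbered so that the subsample retains $Y_1,\dots,Y_m$. We treat both algorithms at once by letting $n\in\{m,p\}$ be the number of majority points in use. Put
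\[
S(w)=\max_{i\le m}w^\top X_i,\qquad T_n(w)=\max_{j\le n}w^\top Y_j,\qquad V_n(w)=2\mu w_1-S(w)-T_n(w).
\]
The data are separable exactly when $V_n$ takes a positive value. The SVM direction then maximizes $V_n$ over the unit sphere, and by homogeneity also over the unit ball. Its bias is $(S-T_n)/2$. At this direction,
\begin{equation}\label{eq:identity}
\ell=\mu(1-w_1)+\tfrac12|T_n-S|,\qquad\text{equivalently}\qquad \mu-\ell=\tfrac12V_n+\min\{S,T_n\}.
\end{equation}

\subsection{Low dimensional Gumbel and Fr\'echet types}

Our first result controls $S$ and $T_n$ only at the SVM direction and at $e_1$. For this reason it needs no concentration assumption.

\begin{theorem}[Fixed Dimension]\label{thm:fixed}
\leavevmode
\begin{enumerate}
\item[(a)] Let $1\le K<m$ and $\omega_n=U(Kn)-U(n/K)$. For any $D$, outside an event of probability at most $(4d+11)/K$, a separable training set yields
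\[\ell_\sub\le\omega_m,\qquad |\ell_\erm-\Delta/2|\le\omega_m+\omega_p .\]
\item[(b)] Fix $d$ and $D$, with $F$ strictly increasing on $\R$ and of Gumbel or Fr\'echet type, and let $m\to\infty$. Under Assumption~\ref{ass:sep}, subsampling wins if and only if $p/m\to\infty$.
\end{enumerate}
\end{theorem}

The concentration condition of \citet{CAAL} forces $\omega_n\to0$ for each $K$. Under that condition, part (a) gives $\ell_\sub<\ell_\erm$ with high probability as soon as $\Delta$ stays away from zero, so the factor of four in their Theorem~5 is not needed. Part (b) also covers the Fr\'echet type, which they left aside. For Gaussians we can measure the gain.

\begin{corollary}\label{cor:exp}
Fix $d$ and let $D=N(0,I_d)$. Suppose $m\to\infty$, $p/m\to\infty$, $\log m/\log p\to\tau\in[0,1]$ and $\mu\sim\sqrt{2\log p}$. Under Assumption~\ref{ass:sep},
\[
\frac{\wce(\theta_\erm)}{\wce(\theta_\sub)}=\Big(\frac pm\Big)^{\frac{3+\sqrt\tau}{4+4\sqrt\tau}+o_P(1)} .
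\]
\end{corollary}

The limiting exponent lies in $[1/2,3/4]$. Theorem~3 of \citet{CAAL} gives a lower bound with exponent $1/12$, for $d=1$.

\subsection{Gaussians in every dimension}

When $d$ grows, the factor $4d+11$ makes Theorem~\ref{thm:fixed} weak, and for $d\ge m$ it says nothing. One might also expect the conclusion to fail, because the discarded points carry information about a high dimensional direction. In fact a large dimension makes it easier for subsampling to win. The relevant quantity is the \emph{effective dimension}
\[
\nu=d\,\min\Big\{1,\frac{\sqrt{\log 2m}}{\mu}\Big\}.
\]

\begin{theorem}[Main Theorem]\label{thm:main}
Let $D=N(0,I_d)$, and let $d,m,p,\mu$ vary arbitrarily subject to $\liminf p/m>1$. Under Assumption~\ref{ass:sep}, subsampling wins if and only if
\[
\frac pm+\nu\to\infty .
\]
\end{theorem}

Each of $d$, $m$ and $\mu$ may stay bounded or diverge at any rate, and $\mu$ may tend to zero. No lower bound on the margin is assumed. This freedom gives the following uniform statement.

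\begin{corollary}\label{cor:uniform}
For every $\delta>0$ there is a number $K$, depending on $\delta$ alone, with the following property. For Gaussian classes with any $d\ge1$, $m\ge1$, $\mu>0$ and $p\ge Km$,
\[
\Pr\big(\text{the training set is separable and }\wce(\theta_\sub)\ge\wce(\theta_\erm)\big)\le\delta .
\]
\end{corollary}

\subsection{High dimensional case: mild imbalance and no tails}

The hardest part of Theorem~\ref{thm:main} is the case $\nu\to\infty$. There the loss in direction and the gain in bias can have the same order, so bounds up to constants do not decide the comparison. We use the second form of \eqref{eq:identity}. Extra majority points lower $V_n$ by a definite amount, and we show that to leading order they cannot raise $S$. The argument survives small radial perturbations of the noise.

\begin{theorem}[Large Effective Dimension]\label{thm:mild}
Let $\nu\to\infty$ and $\liminf p/m>1$. Suppose that $D=N(0,I_d)$, or that $D$ is uniform on the ball of radius $\sqrt d$ and $d\gg\log^3(2p)$. Then
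\[
\ell_\erm-\ell_\sub\ \ge\ \frac{1-m/p-o_P(1)}{12\sqrt{\log 2m}} .
\]
Under Assumption~\ref{ass:sep}, subsampling therefore wins for the Gaussian. It wins for the uniform distribution whenever the two classes overlap, that is, $\mu<\sqrt d$.
\end{theorem}

Two examples show the range of the theorem. First, subsampling wins for Gaussians with $p=\lceil1.01m\rceil$, $\mu=\sqrt{2\log p}$ and $d=\lceil\log\log m\rceil$. Second, it wins for uniform classes with $p=2m$, $d=3m$ and $\mu=1$, where the data are almost surely separable. Thus the contrast between Gaussian and uniform classes found by \citet{CAAL} in low dimension does not persist in high dimension.

\section{Exact conditions for imbalanced groups}\label{sec:groups}

With imbalanced groups the two classes have equal size, and ERM is hurt mainly by tilting toward the spurious coordinate $e_2$. Tilting by a small angle $\beta$ gains about $\psi\beta$ in margin on the majority groups and loses about $\mu\beta^2/2$. This suggests comparing $\psi^2/\mu$ with the fluctuation $a_m$ that subsampling incurs.

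\begin{theorem}[Groups of Gumbel Type]\label{thm:groups}
Fix $d\ge2$ and $D$, with $F$ strictly increasing on $\R$ and of Gumbel type, and let $m\to\infty$. Under Assumption~\ref{ass:sep}, subsampling wins if and only if
\[
\frac pm\to\infty\qquad\text{and}\qquad\frac{\psi^2/\mu+a_p}{a_m}\to\infty .
\]
\end{theorem}

We make three remarks. First, Theorems~6 and~8 of \citet{CAAL} essentially require $\Delta\ge2\psi$. In their Gaussian example $\mu$ and $\psi$ have order $\sqrt{\log p}$, so this forces $p\ge m^{1+c}$. Theorem~\ref{thm:groups} shows that $p/m\to\infty$ is enough there.

Second, their statements put no lower bound on $\psi$. Once $\mu$ grows, as separability demands, such a bound is necessary. For Gaussians with $\psi=1$, $p=m^2$ and $\mu=2\sqrt{\log p}$, our proof shows that ERM is strictly better with probability bounded away from zero, although $\Delta\to\infty$.

Third, the term $a_p$ matters only when $a_p/a_m$ is unbounded, as can happen for lognormal tails. The majority maxima then fluctuate so much that ERM loses however weak the spurious feature is.

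\section{Discussion}\label{sec:disc}

The model, the question and the use of extreme value theory are due to \citet{CAAL}. The closest work in high dimension is that of \citet{Kini} and \citet{Lyu}. Both compute the limiting class-wise errors of the SVM on Gaussian mixtures when $d$, $m$ and $p$ are proportional and $\mu$ is constant. Our equations \eqref{eq:fixedpoint} are a finite-sample form of the optimality conditions of their variational problem, and in that regime the comparison of the two algorithms can be derived from their formulas. \citet{Lyu} also determine whether the errors tend to zero or one under polynomial scalings. \citet{Mor} give closed-form approximations when the dimension is much larger than the sample, and \citet{Loffredo} and \citet{Takahashi} study resampling with the replica method. Theorem~\ref{thm:main} assumes no scaling, compares the two errors even when both vanish, and has a converse. In other directions, \citet{Chatterji} prove that undersampling is minimax optimal in a nonparametric model, and \citet{Sagawa} and \citet{Nagarajan} explain why maximum-margin classifiers use spurious features.

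Our proofs borrow two standard tools. One is the leave-one-out bound for support vectors \citep{Vapnik}, with Helly's theorem used as in \citet{CC}. The other is the Gaussian min-max theorem \citep{Gordon,TOH}. What lets us apply the latter in all dimensions at once is Lemma~\ref{lem:outer}, whose error term is on the scale of the fluctuations of a Gaussian maximum.

We leave open the case $p/m\to1$ in growing dimension, general tails in growing dimension, and imbalanced groups in growing dimension.

\clearpage
\appendix
\begin{center}{\Large\textbf{Appendices}}\end{center}

The proofs appear in this order.
\begin{itemize}
\item Appendix~\ref{app:classes} treats classes: fixed dimension (\ref{app:fixed}), Gaussian estimates valid in all dimensions (\ref{app:gauss}), large effective dimension (\ref{app:mild}), and the main theorem (\ref{app:main}).
\item Appendix~\ref{app:groups} treats groups.
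\end{itemize}

\section{Proofs for classes}\label{app:classes}

\subsection{Fixed dimension}\label{app:fixed}

The first lemma applies to classes and to groups.

\begin{lemma}\label{lem:helly}
Let $\mathcal S$ be a training set, full or subsampled.
\begin{enumerate}
\item[(a)] There is $\mathcal S_0\subseteq\mathcal S$ with at most $d+2$ points such that each set between $\mathcal S_0$ and $\mathcal S$ is separable if and only if $\mathcal S$ is, and then has the same SVM.
\item[(b)] If $m>d+1$, then conditionally on a separable full training set, $\theta_\sub=\theta_\erm$ with probability at least $((m-d-1)/p)^{d+2}$.
\item[(c)] For a class or group with label $y$, center $c$ and $n$ points in $\mathcal S$, let $h=y(w^\top c+b)-\gamma$, evaluated at the SVM of $\mathcal S$. For $1\le K<n$,
\[\Pr\big(\mathcal S\text{ is separable and }h<U(n/K)\big)\le(d+2)/K .\]
\end{enumerate}
\end{lemma}

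\begin{proof}
(a) Up to scaling, the SVM is the unique minimizer of $\|v\|$ over $(v,v_0)\in\R^{d+1}$ subject to $y_i(v^\top x_i+v_0)\ge1$ for all $i$. Let $N(\mathcal S)\in(0,\infty]$ be the minimum, with $\infty$ for infeasibility. These half-spaces and the convex set $\{\|v\|<N(\mathcal S)\}$ have no common point. By Helly's theorem, $N(\mathcal S_0)=N(\mathcal S)$ for some $\mathcal S_0$ with at most $d+2$ points. Each intermediate set has the same value of $N$, so it contains both labels, and uniqueness gives the claim.

(b) The subsample contains $\mathcal S_0$ with at least the stated probability.

(c) Add a fresh point to the class or group. Call a point critical if the enlarged set without it is separable and the point violates the margin constraint of the resulting SVM. By (a) applied to the enlarged set, at most $d+2$ points are critical. The fresh point $c-yX$ is critical exactly when $\mathcal S$ is separable and $w^\top X>h$. Exchangeability gives $\E[\bar F(h);\,\mathcal S\text{ separable}]\le(d+2)/(n+1)$. Since $h<U(n/K)$ implies $\bar F(h)>K/n$, Markov's inequality finishes the proof.
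\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
(a) For the two classes, $h$ equals $S(w)$ and $T_n(w)$. Apply Lemma~\ref{lem:helly}(c) four times, and apply a union bound to each of $S(e_1)$, $T_m(e_1)$ and $T_p(e_1)$. Outside an event of probability $(4(d+2)+3)/K$, on separable data and for both $n\in\{m,p\}$, the SVM direction $w$ satisfies
\begin{equation}\label{eq:four}
S(w)\ge U(m/K),\quad T_n(w)\ge U(n/K),\quad S(e_1)\le U(Km),\quad T_n(e_1)\le U(Kn).
\end{equation}
Since $V_n(w)\ge V_n(e_1)$, the three nonnegative numbers $2\mu(1-w_1)$, $S(w)-U(m/K)$ and $T_n(w)-U(n/K)$ have sum at most $\omega_m+\omega_n$. By \eqref{eq:identity},
\[
\big|2\ell-\big(U(n/K)-U(m/K)\big)\big|\le\omega_m+\omega_n .
\]
For $n=m$ this is the first claim. For $n=p$, use also $|U(p/K)-U(m/K)-\Delta|\le\omega_m+\omega_p$.

(b) If $p/m$ is bounded along a subsequence, Lemma~\ref{lem:helly}(b) shows that the classifiers coincide with probability bounded away from zero. Now let $p/m\to\infty$. By \eqref{eq:deficit} it suffices to compare deficits. For the Gumbel type, $\omega_n=O(a_n)$ for each $K$, so (a) and \eqref{eq:gap} give
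\begin{equation}\label{eq:half}
\ell_\sub=o_P(\Delta),\qquad\ell_\erm=(\tfrac12+o_P(1))\Delta .
\end{equation}
For the Fr\'echet type, (a) gives $\ell_\sub=O_P(U(m))$. A union bound over coordinates gives $S(w)\le\max_i\|X_i\|\le\sqrt d\,U(Km)$ with probability at least $1-2d/K$. Together with \eqref{eq:four}, this yields $2\ell_\erm\ge U(p/K)-\sqrt d\,U(Km)\gg U(m)$. Since $K$ is arbitrary, subsampling wins.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
Let $\Phi$ be the standard normal CDF. Its hazard rate at $s$ is asymptotic to $s$. Thus $\log(\bar\Phi(s)/\bar\Phi(t))\sim(t-s)(t+s)/2$ when $t>s\to\infty$. Apply this to $(U(m),U(p))$ and to $(\mu-\ell_\erm,\mu-\ell_\sub)$. By \eqref{eq:half}, the logarithm of the error ratio divided by $\log(p/m)$ is
\[
(1+o_P(1))\,\frac{2\mu-\Delta/2}{2(U(p)+U(m))}.
\]
Now use $U(p)/\mu\to1$ and $U(m)/\mu\to\sqrt\tau$.
\end{proof}

\subsection{Gaussian estimates in all dimensions}\label{app:gauss}

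Here $D=N(0,I_d)$ and all constants are absolute. For $Z\sim N(0,1)$, put
\[
\alpha_n=\frac1{\sqrt{\log2n}},\quad J_0=\bar\Phi,\quad J_k(s)=\E(Z-s)_+^k,\quad r(s)=\frac{J_2(s)}{J_1(s)},\quad Q_n(s)=\sqrt{nJ_2(s)} .
\]
For $k\ge1$ we have $J_k'=-kJ_{k-1}$, and integration by parts gives $kJ_{k-1}=sJ_k+J_{k+1}$. Hence $J_k\le kJ_{k-1}/s$ and $2J_1\le(s+3/s)J_2$ for $s>0$. In particular $r(s)\ge1/(2s)$ for $s\ge1$. At $\bar s_n=\sqrt2/\alpha_n>1$, where $\bar\Phi(\bar s_n)\le1/(2n)$, we get
\begin{equation}\label{eq:sbar}
nJ_1(\bar s_n)<\alpha_n,\qquad nJ_2(\bar s_n)\le\alpha_n^2/2<1,\qquad r(\bar s_n)\ge\alpha_n/3 .
\end{equation}
The function $\log J_2$ is concave by Pr\'ekopa's theorem, and its derivative is $-2/r$. So $r$ is nonincreasing. Also $r'=J_0J_2/J_1^2-2\ge-1$ by Cauchy--Schwarz. The function $\sqrt{J_2}$ is convex by Minkowski's inequality. The tangent lines of $\sqrt{J_2}$ and $\log J_2$ give
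\begin{equation}\label{eq:curv}
(1-x)_+^2\le\frac{J_2(s+x\,r(s))}{J_2(s)}\le e^{-2x}\qquad\text{for all }s,x\in\R .
\end{equation}

For independent $z,g\sim N(0,I_n)$, define $R_n(\phi,s)=\|(z\cos\phi+g\sin\phi-s\mathbf 1)_+\|$, with the positive part taken coordinatewise. Then $\E R_n(\phi,s)^2=Q_n(s)^2$.

\begin{lemma}\label{lem:planar}
\leavevmode
\begin{enumerate}
\item[(a)] $\E(R_n(\phi,s)-Q_n(s))^2\le C\alpha_n\max\{\alpha_n,Q_n(s)\}$.
\item[(b)] Let $0<\epsilon<1$ and $q\ge\alpha_n$. With probability at least $1-C\epsilon^{-3}\sqrt{\alpha_n/q}$,
\[
R_n(\phi,s)^2\ge(1-\epsilon)Q_n(s)^2-q^2-\sin^2\phi\qquad\text{for all }\phi\in[0,\pi],\ s\in\R .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $|R_n-Q_n|\le|R_n^2-Q_n^2|/Q_n$, the left side is at most $\operatorname{Var}((Z-s)_+^2)/J_2(s)$. If $s\ge1/\alpha_n$, this is at most $J_4/J_2\le12/s^2\le12\alpha_n^2$. For every $s$ it is at most $4$, by the Gaussian Poincar\'e inequality. This suffices when $s<1/\alpha_n$, because then $\alpha_nQ_n(s)\ge\alpha_nQ_n(1/\alpha_n)\ge c$. The last inequality holds since $Q_n(1/\alpha_n)^2=n^{1/2+o(1)}$ as $n\to\infty$.

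(b) Let $\eta=\epsilon/4$ and $q_j=q(1-\eta)^{-j}$ for $j\ge0$. Define $s^{(j)}$ by $Q_n(s^{(j)})=q_j$, and put $W_j(\phi)=R_n(\phi,s^{(j)})-q_j$. By (a), $\E W_j(\phi)^2\le C\alpha_nq_j$.

The function $W_j$ is Lipschitz. Almost everywhere, $W_j'(\phi)=\lambda^\top(g\cos\phi-z\sin\phi)$, where $\|\lambda\|\le1$ and $\lambda$ is a function of $z\cos\phi+g\sin\phi$. These two Gaussian vectors are independent, so $\E W_j'(\phi)^2\le1$. On an interval $I$ with endpoint $\phi_0$ we have $\sup_IW_j^2\le W_j(\phi_0)^2+2\int_I|W_jW_j'|$. Therefore
\[
\E\sup_IW_j^2\le C\big(\alpha_nq_j+|I|\sqrt{\alpha_nq_j}\big).
\]
The set $\{\phi\in[0,\pi]:\sin\phi\le2q_j\}$ is covered by two intervals of length $\pi q_j$. By Markov's inequality, $|W_j|\le\eta q_j$ on this set except with probability $C\eta^{-2}\sqrt{\alpha_n/q_j}$. These probabilities sum over $j$ to at most $C\eta^{-3}\sqrt{\alpha_n/q}$.

Suppose that none of these exceptions occurs. The claim is trivial if $Q_n(s)<\max\{q,\sin\phi\}$. Otherwise choose $j$ with $q_j\le Q_n(s)<q_{j+1}$. Then $s\le s^{(j)}$ and $\sin\phi\le2q_j$, so
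\[R_n(\phi,s)\ge R_n(\phi,s^{(j)})\ge(1-\eta)q_j\ge(1-\eta)^2Q_n(s).\]
Finally, $(1-\eta)^4\ge1-\epsilon$.
\end{proof}

We use the theorem of \citet{Gordon} and \citet{TOH} in the form with auxiliary variables given by \citet{MM}.

\begin{theorem}[Gaussian Min-Max Theorem]\label{thm:gordon}
Let $G\in\R^{N\times k}$, $g\in\R^N$ and $g'\in\R^k$ have independent standard normal entries. Let $\mathcal U\subset\R^k\times\R^{k'}$ and $\Lambda\subset\R^N$ be compact, and let $f$ be continuous on $\mathcal U\times\Lambda$. Put
\begin{align*}
\mathsf P&=\min_{(u,v)\in\mathcal U}\max_{\lambda\in\Lambda}\ \lambda^\top Gu+f(u,v,\lambda),\\
\mathsf A&=\min_{(u,v)\in\mathcal U}\max_{\lambda\in\Lambda}\ \|u\|\lambda^\top g+\|\lambda\|u^\top g'+f(u,v,\lambda).
\end{align*}
Then $\Pr(\mathsf P\le t)\le2\Pr(\mathsf A\le t)$ for all $t$. If $\mathcal U$ and $\Lambda$ are convex and $f$ is convex-concave, then also $\Pr(\mathsf P\ge t)\le2\Pr(\mathsf A\ge t)$ for all $t$.
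\end{theorem}

\begin{lemma}\label{lem:outer}
Let $n\in\{m,p\}$.
\begin{enumerate}
\item[(a)] Let $0<\epsilon<1$, $q\ge\alpha_m$ and $B>0$. With probability at least $1-2\Pr(\chi^2_{d-1}>B)-C\epsilon^{-3}\sqrt{\alpha_m/q}$, every unit vector $w$ satisfies
\begin{equation}\label{eq:outer}
(1-\epsilon)\big(mJ_2(S(w))+nJ_2(T_n(w))\big)\le(B+2)(1-w_1^2)+2q^2 .
\end{equation}
\item[(b)] Let $d\ge2$, $\phi\in[0,\pi]$ and $s,t\in\R$. There is a vector $w$ with $\|w\|\le1$, $w_1=\cos\phi$, $S(w)\le s$ and $T_n(w)\le t$, except with probability at most
\[2\Pr\big(R_m(\phi,s)^2+R_n(\phi,t)^2>\chi_{d-1}^2\sin^2\phi\big),\]
where the three random variables are independent.
\end{enumerate}
\end{lemma}

\begin{proof}
Stack the $m+n$ noise vectors as the rows of a matrix with first column $z$ and remaining columns $G$. Write $w=(w_1,u)$ and $\mathbf t=(s\mathbf 1_m,t\mathbf 1_n)$. The constraints $S(w)\le s$ and $T_n(w)\le t$ read $w_1z+Gu\le\mathbf t$. We condition on $z$ and use Theorem~\ref{thm:gordon} with $\Lambda=\{\lambda\ge0:\|\lambda\|\le1\}$ and $f=\lambda^\top(w_1z-\mathbf t)$. Then $\mathsf P\le0$ exactly when some element of $\mathcal U$ meets the constraints.

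(a) Let $\mathcal B$ be the set of triples $(w,s,t)$ with $\|w\|=1$ for which \eqref{eq:outer} fails when $S(w),T_n(w)$ are replaced by $s,t$. We must bound the probability that some triple in $\mathcal B$ meets the constraints. As $\mathcal B$ is an increasing union of compact sets, it suffices to do so for a compact $\mathcal U\subset\mathcal B$. If $\mathsf A\le0$, some triple in $\mathcal U$ satisfies
\[\|(w_1z+\|u\|g-\mathbf t)_+\|\le\|u\|\,\|g'\|,\]
as one sees by taking $\lambda$ proportional to the vector on the left. With $w_1=\cos\phi$, this says $R_m(\phi,s)^2+R_n(\phi,t)^2\le\|g'\|^2\sin^2\phi$. That is impossible for a triple in $\mathcal B$ if $\|g'\|^2\le B$ and the event of Lemma~\ref{lem:planar}(b) holds for both blocks. (When $d=1$ we have $\mathsf P=\mathsf A$ and $\chi_0^2=0$.)

(b) Fix $w_1=\cos\phi$, $s$ and $t$, and take the convex set $\mathcal U=\{\|u\|\le\sin\phi\}$. Letting the threshold decrease to zero in Theorem~\ref{thm:gordon} gives $\Pr(\mathsf P>0)\le2\Pr(\mathsf A>0)$. The choice $u=-g'\sin\phi/\|g'\|$ shows that $\mathsf A\le0$ whenever $\|(z\cos\phi+g\sin\phi-\mathbf t)_+\|\le\|g'\|\sin\phi$.
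\end{proof}

\subsection{Large effective dimension}\label{app:mild}

\begin{proof}[Proof of Theorem~\ref{thm:mild}]
We may assume $\nu\ge4$. Note that $d\ge\nu\to\infty$.

\medskip\noindent\textbf{Step 1: a deterministic proxy.}
For $n\in\{m,p\}$, define $\rho_n\in(0,1)$, $s_n$, $t_n$ and $L_n$ by
\begin{equation}\label{eq:fixedpoint}
mJ_1(s_n)=nJ_1(t_n)=L_n=\frac{d\rho_n}{2\mu},\qquad mJ_2(s_n)+nJ_2(t_n)=d(1-\rho_n^2).
\end{equation}
Given $\rho$, the first equations determine $s\le t$. Both decrease in $\rho$, and $t$ increases in $n$. The last equation becomes $r(s)+r(t)=2\mu(1-\rho^2)/\rho$. Its left side is positive, continuous, nondecreasing in $\rho$ and nonincreasing in $n$. Its right side decreases from $\infty$ to $0$. So there is a unique solution, $\rho_p\ge\rho_m$, and
\begin{equation}\label{eq:mono}
s_p\le s_m=t_m .
\end{equation}
Put $v_n=2\mu\rho_n-s_n-t_n$. In Steps 1--4 we fix $n$ and write $L=L_n$, $r_1=r(s_n)$ and $r_2=r(t_n)\le r_1$. Then $mJ_2(s_n)=Lr_1$ and $nJ_2(t_n)=Lr_2$. The tangent to $d(1-\rho^2)$ at $\rho_n$ gives
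\begin{equation}\label{eq:tangent}
d(1-\rho^2)\le L\big(r_1+r_2-4\mu(\rho-\rho_n)\big)\qquad\text{for all }\rho\in\R .
\end{equation}
We claim that
\begin{equation}\label{eq:scale}
s_n\le\bar s_m,\qquad r_1\ge\alpha_m/3,\qquad Lr_1\ge\nu\alpha_m^2/12 .
\end{equation}
If $\rho_n>1/2$, then $mJ_1(s_n)=L\ge d/(4\mu)\ge\nu\alpha_m/4\ge\alpha_m$. If $\rho_n\le1/2$, then $mJ_2(s_n)=Lr_1\ge d(1-\rho_n^2)/2\ge3\nu/8>1$. In either case \eqref{eq:sbar} gives $s_n\le\bar s_m$, and the other two bounds follow.

\medskip\noindent\textbf{Step 2: two events.}
For each fixed $\epsilon\in(0,1/4)$, the following hold with probability tending to one.
\begin{enumerate}
\item[(O)] Every unit $w$ satisfies $(1-\epsilon)\big(mJ_2(S(w))+nJ_2(T_n(w))\big)\le d(1-w_1^2)+\epsilon Lr_1$.
\item[(I)] Some $w$ with $\|w\|\le1$ satisfies $V_n(w)\ge v_n-2\epsilon r_1$.
\end{enumerate}
We first prove this for the Gaussian. For (O), use Lemma~\ref{lem:outer}(a) with $\epsilon/2$ in place of $\epsilon$, $B=(1+\epsilon/2)d-2$ and $2q^2=\epsilon Lr_1$, and divide by $1+\epsilon/2$. The failure probability vanishes because $d\to\infty$ and, by \eqref{eq:scale}, $q\gg\alpha_m$.

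For (I), use Lemma~\ref{lem:outer}(b) with $\cos\phi=\rho_n$, $s=s_n+\epsilon r_1$ and $t=t_n+\epsilon r_2$. Let $\sigma^2=d\sin^2\phi$, so that $\sigma^2\ge Lr_1\gg\alpha_m^2$. By \eqref{eq:curv}, $Q_m(s)^2+Q_n(t)^2\le e^{-2\epsilon}\sigma^2$. By Lemma~\ref{lem:planar}(a), $R_m(\phi,s)-Q_m(s)$ and $R_n(\phi,t)-Q_n(t)$ are $O_P(\sqrt{\alpha_m\sigma})=o_P(\sigma)$. Since $\chi^2_{d-1}\sin^2\phi=(1+o_P(1))\sigma^2$, the failure probability vanishes.

\medskip\noindent\textbf{Step 3: the same events for the ball.}
Multiply each Gaussian noise vector $X$ by $\sqrt d\,\Omega^{1/d}/\|X\|$, with independent $\Omega$ uniform on $[0,1]$. The resulting vectors are uniform on the ball. Choose $\zeta$ with $\sqrt{\log(2p)/d}\ll\zeta\ll1/\log2p$. Each multiplier lies in $[1-\zeta,1+\zeta]$ except with probability $Ce^{-cd\zeta^2}$, so all of them do with probability tending to one. The maps $x\mapsto x\pm\zeta|x|$ are increasing. Hence, for all $w$, the rescaling changes $S(w)$ by at most $\zeta|S(w)|$, and likewise for $T_n(w)$.

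We have $|s|\le2(1+s_+^2)r(s)$ for all $s$. Indeed $r\ge J_1\ge|s|$ for $s\le0$, while $r(s)\ge1/(2\max\{s,1\})$ for $s\ge0$. By \eqref{eq:curv}, $J_2(s-\zeta|s|)\le(1+o(1))J_2(s)$ uniformly over $s\le\bar s_p$. For $s>\bar s_p$, monotonicity and \eqref{eq:sbar} then give $pJ_2(s-\zeta|s|)\le\alpha_p^2=o(Lr_1)$. As $\epsilon$ is arbitrary, (O) carries over.

Next, $J_1(t_n)=(m/n)J_1(s_n)\ge J_1(\bar s_p)/p\ge(2p)^{-C}$, so $s_n\le t_n\le C\sqrt{\log2p}$. Thus $\zeta(|s_n|+|t_n|)\le C\zeta r_1\log2p=o(r_1)$. After rescaling, the vector found in Step 2 has $S(w)\le s+o(r_1)$ and $T_n(w)\le t+o(r_1)$, so (I) carries over as well.

\medskip\noindent\textbf{Step 4: locating the SVM.}
For a unit vector $w$, write $S(w)=s_n+xr_1$ and $T_n(w)=t_n+x'r_2$. Insert the lower bound of \eqref{eq:curv} and the bound \eqref{eq:tangent} into (O), and divide by $L$. Since $V_n(w)-v_n=2\mu(w_1-\rho_n)-xr_1-x'r_2$, we obtain
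\[
2(V_n(w)-v_n)\le\epsilon r_1-r_1f_{1-\epsilon}(x)-r_2f_{1-\epsilon}(x'),\qquad f_k(x):=2x-1+k(1-x)_+^2 .
\]
For $x\le1$ we have $f_{1-\epsilon}(x)=x^2-\epsilon(1-x)^2\ge x^2/2-2\epsilon$. For $x\ge1$ we have $f_{1-\epsilon}(x)\ge1$. On separable data, (I) shows that the SVM direction has $V_n(w)\ge v_n-2\epsilon r_1$. At that direction, therefore,
\[
-4\epsilon r_1\le2(V_n(w)-v_n)\le5\epsilon r_1-\tfrac12r_1\min\{x^2,1\}-\tfrac12r_2\min\{x'^2,1\}.
\]
As $\epsilon$ is arbitrary, $V_n(w)=v_n+o_P(r_1)$ and $S(w)=s_n+o_P(r_1)$. When $n=m$ we have $r_2=r_1$, so also $T_m(w)=s_m+o_P(r_1)$. By \eqref{eq:identity},
\begin{equation}\label{eq:located}
\mu-\ell_\sub=\tfrac12v_m+s_m+o_P(r(s_m)),\qquad\mu-\ell_\erm\le\tfrac12v_p+s_p+o_P(r(s_p)).
\end{equation}

\medskip\noindent\textbf{Step 5: comparing the proxies.}
Let $r_*=r(s_m)$, and now write $s_p=s_m+xr_*$ and $t_p=s_m+x'r_*$. By \eqref{eq:mono}, $x\le0$. Take the last equation of \eqref{eq:fixedpoint} with $n=p$. Bound its left side below by \eqref{eq:curv} at $s_m$, and its right side above by \eqref{eq:tangent} with $n=m$. This gives
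\[
r_*\Big((1-x)_+^2+\frac pm(1-x')_+^2\Big)\le2r_*-4\mu(\rho_p-\rho_m).
\]
Since $\min f_k=1-1/k$, it follows that
\[
2(v_p-v_m)\le-r_*\big(f_1(x)+f_{p/m}(x')\big)\le-r_*(1-m/p).
\]
Moreover $r'\ge-1$ gives $r(s_p)\le(1+|x|)r_*$. So \eqref{eq:located} yields
\[
\ell_\erm-\ell_\sub\ge r_*\Big(\frac{1-m/p}4+|x|-o_P(1+|x|)\Big).
\]
With $r_*\ge\alpha_m/3$ and $\liminf p/m>1$, this proves the stated bound.

For the Gaussian, $\bar F$ is strictly decreasing, so subsampling wins. For the ball, $\bar F$ is strictly decreasing on $[-\sqrt d,\sqrt d]$, and \eqref{eq:identity} gives $-\sqrt d<\mu-\ell_\sub\le\mu<\sqrt d$. The same conclusion follows.
\end{proof}

\subsection{The main theorem}\label{app:main}

Define $\xi_n\ge0$ by $\bar\Phi(\xi_n)=1/(2n)$. Up to absolute constants, $1+\xi_n$ has order $1/\alpha_n$. The Gaussian hazard rate is increasing, and it has order $1+s$ on $[0,\infty)$. Integrating it gives, for all $n\ge1$ and $x\ge0$,
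\begin{equation}\label{eq:hazard}
e^{-C(x+x^2)}\le2n\bar\Phi(\xi_n+x\alpha_n)\le e^{-cx},\qquad2n\bar\Phi(\xi_n-x\alpha_n)\le e^{Cx}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:uniform}]
\textbf{Sufficiency.}
Let $p/m+\nu\to\infty$. Without using Assumption~\ref{ass:sep}, we show that
\begin{equation}\label{eq:goal}
\Pr(\text{the training set is separable and }\ell_\sub\ge\ell_\erm)\to0 .
\end{equation}
This also proves Corollary~\ref{cor:uniform}, since counterexamples for $K=2,3,\dots$ would form a sequence violating \eqref{eq:goal}.

It is enough to prove \eqref{eq:goal} along a further subsequence of any subsequence. Theorem~\ref{thm:mild} covers $\nu\to\infty$. So assume that $\nu$ is bounded and $p/m\to\infty$. Apply Lemma~\ref{lem:outer}(a) with $\epsilon=1/2$, $B=Md$ and $q=M\alpha_m$, for a large constant $M$. Since $nJ_2(s)\ge\frac12(\xi_n-s)_+^2$, we obtain, uniformly over unit vectors $w$,
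\begin{equation}\label{eq:envelope}
(\xi_m-S(w))_++(\xi_n-T_n(w))_+\le O_P(1)\big(\sqrt{d(1-w_1)}+\alpha_m\big).
\end{equation}
Recall that $\nu=\min\{d,d/(\mu\alpha_m)\}$.

\emph{Case 1: $d\gg\mu\alpha_m$.} Then $d$ is bounded and $\mu=o(1/\alpha_m)=o(\xi_p)$, with $\xi_p\to\infty$. By \eqref{eq:envelope}, $\max_{\|w\|=1}V_p(w)\le2\mu-\xi_p+O_P(1)$. The probability of separability tends to zero, which gives \eqref{eq:goal}.

\emph{Case 2: $d=O(\mu\alpha_m)$.} Let $w$ be the SVM direction. By the AM--GM inequality, \eqref{eq:envelope} gives
\[
(\xi_m-S(w))_++(\xi_n-T_n(w))_+\le\mu(1-w_1)+O_P(\alpha_m).
\]
By \eqref{eq:hazard} and a union bound, $S(e_1)+T_n(e_1)\le\xi_m+\xi_n+O_P(\alpha_m)$. So $V_n(w)\ge V_n(e_1)$ gives
\[
2\mu(1-w_1)+(S(w)-\xi_m)+(T_n(w)-\xi_n)\le O_P(\alpha_m).
\]
Adding the two displays shows that $\mu(1-w_1)$, $(S(w)-\xi_m)_+$ and $(T_n(w)-\xi_n)_+$ are $O_P(\alpha_m)$. The first display then bounds the negative parts as well. By \eqref{eq:identity},
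\[\ell_\sub=O_P(\alpha_m),\qquad\ell_\erm=\tfrac12(\xi_p-\xi_m)+O_P(\alpha_m).\]
Since $p/m\to\infty$, the first inequality of \eqref{eq:hazard} gives $\xi_p-\xi_m\gg\alpha_m$. This proves \eqref{eq:goal}.

\medskip\noindent\textbf{Necessity.}
Suppose that $p/m$ and $\nu$ are bounded along a subsequence. Constants may now depend on these bounds. We show that $\Pr(\theta_\sub=\theta_\erm)$ stays away from zero along a further subsequence. If $d$ is bounded and $m\to\infty$, this follows from Lemma~\ref{lem:helly}(b).

For the other cases, let $\mathcal E_{ij}$ be the event that, for the unit vector $w$ along $2\mu e_1-X_i-Y_j$, the vectors $X_i$ and $Y_j$ are the unique maximizers in $S(w)$ and $T_p(w)$. On this event $V_p(w)=\|2\mu e_1-X_i-Y_j\|$ is the distance between two training points with opposite labels. So $w$ is the SVM direction, and every subset containing these two points has the same SVM. By uniqueness of that direction, the events $\mathcal E_{ij}$ are disjoint. Conditioning on $X_1$ and $Y_1$ gives
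\begin{equation}\label{eq:tie}
\Pr(\theta_\sub=\theta_\erm)\ge m^2\Pr(\mathcal E_{11})=m^2\,\E\big[\Phi(w^\top X_1)^{m-1}\Phi(w^\top Y_1)^{p-1}\big].
\end{equation}
If $d$ and $m$ are bounded, so is $p$. The inequalities $w^\top X_1\ge-\|X_1\|$ and $w^\top Y_1\ge-\|Y_1\|$ then bound \eqref{eq:tie} below, independently of $\mu$.

Finally let $d\to\infty$. As $\nu$ is bounded, $d=O(\mu\alpha_m)$, and so $\mu\gg1+\xi_m$. Consider the event that $X_1$ and $Y_1$ each have first coordinate in $[\xi_m,\xi_m+\alpha_m]$ and remaining coordinates of norm at most $2\sqrt d$. By \eqref{eq:hazard} it has probability at least $c/m^2$. On it, the first coordinate of $2\mu e_1-X_1-Y_1$ is eventually at least $\mu$. Thus $w=(w_1,u)$ has $\|u\|\le4\sqrt d/\mu$ and $w_1\ge1-\|u\|^2$. It follows that
\[
\min\{w^\top X_1,w^\top Y_1\}\ge\xi_m-\frac{16d\,\xi_m}{\mu^2}-\frac{8d}\mu\ge\xi_m-C\alpha_m .
\]
By \eqref{eq:hazard}, $\Phi(\xi_m-C\alpha_m)\ge\max\{c,1-C'/m\}$ for a constant $C'$. Since $p=O(m)$, the right side of \eqref{eq:tie} is bounded below.
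\end{proof}

\section{Proofs for groups}\label{app:groups}

In this appendix $d$ and $D$ are fixed as in Theorem~\ref{thm:groups}. We first control a sample maximum over directions close to $e_1$.

\begin{lemma}\label{lem:cap}
Let $T(w)$ be the maximum of $w^\top X$ over $n$ draws from $D$, and let $X^*$ attain $T(e_1)$. For all $\eta_0,\delta>0$ there is $M$ such that the following holds for all large $n$ and all $0<\eta\le\eta_0$. With probability at least $1-\delta$, every unit $w$ with $1-w_1\le\eta a_n/U(n)$ satisfies
\[
T(e_1)-M\sqrt\eta\,a_n\le w^\top X^*\le T(w)\le T(e_1)+M\sqrt\eta\,a_n .
\]
\end{lemma}

\begin{proof}
Let $\vartheta=2\sqrt{d\eta_0a_n/U(n)}$, which tends to zero. For $k\ge2$, the variable $T(e_1\pm\vartheta e_k)$ has the law of $\sqrt{1+\vartheta^2}\,T(e_1)$, so it equals $U(n)+O_P(a_n)$. Hence
\[W:=\max_{k\ge2,\,\pm}T(e_1\pm\vartheta e_k)-T(e_1)=O_P(a_n),\]
and $W\ge0$ because $T$ is convex. Write $w=w_1(e_1+u)$ with $u\perp e_1$. For large $n$ we have $\|u\|^2\le4(1-w_1)$, so $\|u\|_1\le\vartheta\sqrt{\eta/\eta_0}$. Convexity gives $T(e_1\pm u)\le T(e_1)+W\sqrt{\eta/\eta_0}$. Consequently
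\[(e_1+u)^\top X^*=2T(e_1)-(e_1-u)^\top X^*\ge T(e_1)-W\sqrt{\eta/\eta_0}.\]
Multiplying by $w_1$ changes these quantities by $(1-w_1)O_P(U(n))=O_P(\eta a_n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:groups}]
By Lemma~\ref{lem:helly}(b), the condition $p/m\to\infty$ is necessary. We assume it from now on, so \eqref{eq:gap} holds. By \eqref{eq:deficit} it suffices to compare deficits.

Let $n\in\{m,p\}$ be the size of the majority groups in use. Let $T_y(w)$ and $S_y(w)$ be the maxima of $w^\top X$ over the noise vectors of the majority and minority groups with label $y$. Put
\[
H_y(w)=\max\{T_y(w)-\psi w_2,\ S_y(w)+\psi w_2\}.
\]
In direction $w$, the best bias is $b=(H_+-H_-)/2$ and the margin is $\gamma(w)=\mu w_1-(H_++H_-)/2$. The deterministic counterparts are
\[
H(w)=\max\{U(n)-\psi w_2,\ U(m)+\psi w_2\},\qquad\Gamma(w)=\mu w_1-H(w),\qquad\Gamma^*=\max_{\|w\|=1}\Gamma(w).
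\]

Let $\hat w$ be the SVM direction. In Lemma~\ref{lem:helly}(c), $h$ equals $H_y(\hat w)+\psi\hat w_2$ for a majority group and $H_y(\hat w)-\psi\hat w_2$ for a minority group. Hence $H_y(\hat w)\ge H(\hat w)-O_P(a_m+a_n)$. At a deterministic maximizer of $\Gamma$ we have $H_y\le H+O_P(a_m+a_n)$, so $\gamma(\hat w)\ge\Gamma^*-O_P(a_m+a_n)$. In other words,
\[
\big(\Gamma^*-\Gamma(\hat w)\big)+\tfrac12\sum_y\big(H_y(\hat w)-H(\hat w)\big)\le O_P(a_m+a_n).
\]
Each of the three terms is at least $-O_P(a_m+a_n)$, so each is $O_P(a_m+a_n)$. Thus
\begin{equation}\label{eq:group}
\Gamma^*-\Gamma(\hat w)=O_P(a_m+a_n),\qquad b=O_P(a_m+a_n).
\end{equation}
For $n=m$ we have $\Gamma^*-\Gamma(w)=\mu(1-w_1)+\psi|w_2|$, and therefore $\ell_\sub=O_P(a_m)$. For $n=p$,
\begin{equation}\label{eq:tilt}
\Gamma(w)-\Gamma(e_1)=\min\{\psi w_2,\Delta-\psi w_2\}-\mu(1-w_1).
\end{equation}

We also need a lower bound on $\mu$. For a large constant $K$, Lemma~\ref{lem:helly}(c) shows that with positive probability the full set is separable and $2H_y(\hat w)\ge U(p/K)+U(m/K)$ for both $y$. Since $\gamma(\hat w)>0$ and $U(p/K)\sim U(p)$, eventually
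\begin{equation}\label{eq:mu}
\mu\ge U(p)/3\ge U(m)/3\gg a_m .
\end{equation}
After passing to subsequences, three cases remain. We show that subsampling wins in the first two and does not win in the third.

\medskip\noindent\textbf{Case 1: $a_p=O(a_m)$ and $\psi^2/\mu\gg a_m$.}
Let $\beta=\min\{\psi/(2\mu),\Delta/(2\psi),1\}$, and evaluate \eqref{eq:tilt} at $w=\sqrt{1-\beta^2}\,e_1+\beta e_2$. This gives
\[
\Gamma^*-\Gamma(e_1)\ge\psi\beta-\mu\beta^2\ge\tfrac14\min\{\psi^2/\mu,\Delta,2\psi\}\gg a_m,
\]
by \eqref{eq:gap} and \eqref{eq:mu}. By \eqref{eq:tilt} and \eqref{eq:group},
\[\ell_\erm\ge\psi|\hat w_2|\ge\Gamma(\hat w)-\Gamma(e_1)\ge\Gamma^*-\Gamma(e_1)-O_P(a_m).\]
Since $\ell_\sub=O_P(a_m)$, subsampling wins.

\medskip\noindent\textbf{Case 2: $a_p\gg a_m$.}
Fix $M$ and consider the event $\ell_\erm\le Ma_m$. On it, $\psi|\hat w_2|\le Ma_m$ and $1-\hat w_1\le3Ma_m/U(p)$. Lemma~\ref{lem:cap} gives $T_y(\hat w)=T_y(e_1)+o_P(a_p)$ and $S_y(\hat w)=U(m)+O_P(a_m)$ on this event. As $\Delta\gg a_p$, we get $H_y(\hat w)=T_y(e_1)+o_P(a_p)$. The bound $|b|\le Ma_m$ then forces $T_+(e_1)-T_-(e_1)=o_P(a_p)$ on the event. But $(T_+(e_1)-T_-(e_1))/a_p$ converges to a difference of independent Gumbel variables, which has no atom at zero. So $\Pr(\ell_\erm\le Ma_m)\to0$ for every $M$, and subsampling wins.

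\medskip\noindent\textbf{Case 3: $\psi^2/\mu+a_p=O(a_m)$.}
For ERM, \eqref{eq:group} and \eqref{eq:tilt} give $\mu(1-\hat w_1)\le\psi|\hat w_2|+O_P(a_m)$. Also
\[\psi|\hat w_2|\le\psi\sqrt{2(1-\hat w_1)}\le\psi^2/\mu+\mu(1-\hat w_1)/2 .\]
Together with \eqref{eq:group}, these show $\ell_\erm=O_P(a_m)$. We now find an event of non-vanishing probability on which $\ell_\sub$ is larger.

Let $A$ be the set of $m$ retained points of the majority group with label $+1$, and let $\theta'$ be the SVM of the full training set without $A$. By Lemma~\ref{lem:helly}(a), $\theta'=\theta_\erm$ except with probability $(d+2)m/p+o(1)=o(1)$. Choose $M$ so that, eventually, $\theta'$ exists and $\ell(\theta')\le Ma_m$ with probability at least $3/4$. Let
\[\mathcal C=\{w:\|w\|=1,\ \mu(1-w_1)\le Ma_m\}.\]
From here on $T_y$ and $H_y$ refer to the subsample. By \eqref{eq:mu} and Lemma~\ref{lem:cap}, there is $M'$ such that $\sup_{\mathcal C}\max\{S_-,T_-\}\le U(m)+M'a_m$ with probability at least $3/4$. The intersection $\mathcal E$ of these two events has probability at least $1/2$, and it is independent of the points in $A$.

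Fix an integer $k$, and apply Lemma~\ref{lem:cap} to $km$ draws with $\eta=\eta_0=4M$. This eventually covers $\mathcal C$, because $a_{km}/U(km)\sim a_m/U(m)$. We obtain a constant $M''$, independent of $k$, such that with probability at least $1/2$ one of the draws $X$ satisfies
\[
\inf_{w\in\mathcal C}w^\top X\ge U(km)-M''a_{km}=U(m)+(\log k-M''+o(1))a_m .
\]
By a union bound over $k$ blocks, a sample of size $m$ contains such a draw with probability at least $1/(2k)$. Choose $k$ with $\log k>M''+M'+4M+1$. Then the event
\[\mathcal E'=\Big\{\inf_{\mathcal C}T_+\ge U(m)+(M'+4M+1)a_m\Big\},\]
which depends only on the points in $A$, eventually has probability at least $1/(2k)$.

On $\mathcal E\cap\mathcal E'$, suppose that $\ell_\sub\le Ma_m$. The direction $w$ of $\theta_\sub$ then lies in $\mathcal C$ and has $\psi|w_2|\le Ma_m$. So $2b=H_+-H_-\ge(2M+1)a_m$, which contradicts $|b|\le Ma_m$. Hence $\ell_\sub>Ma_m\ge\ell_\erm$ with probability at least $1/(4k)-o(1)$, and subsampling does not win.
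\end{proof}

\end{document}
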